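\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\CC}{\mathbb C}
\newcommand{\DD}{\mathbb D}
\newcommand{\Db}{\overline{\mathbb D}}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\Sch}{\mathbb S}
\newcommand{\ext}{{\textstyle\bigwedge}}
\DeclareMathOperator{\im}{im}

\begin{document}

\title{Common Stabilization of Many Copies of an Uncertain Plant:\\
A Convex Condition and a Chern-Class Obstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P_\lambda$ be a compact family of proper real-rational $p\times m$
plants.  We determine exactly when, for some finite $L$, one linear
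time-invariant controller stabilizes $L$ copies of $P_\lambda$ for every
$\lambda$.  The copies share the unknown parameter, and the controller may
couple them.  Two conditions are together necessary and sufficient.  The
first is convex: there is a logarithmically homogeneous plurisubharmonic
function that is pluriharmonic near the graphs of the plants.  The second is
topological: the rational Chern classes of the tautological bundle vanish on
the rational hull of those graphs.  The first condition implies the second
for single-input and single-output families, and for families that depend
rationally on at most two parameters.  This covers all affine segments and
triangles of coprime factors.  The implication fails for a family of
$2\times2$ plants, but the convex condition alone always allows all but an
arbitrarily small fraction of the unstable poles to be removed.  Every finite
family satisfies both conditions.  The criterion is infinite-dimensional,
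gives no bound on $L$, and does not decide the case $L=1$.
\end{abstract}

\section{Introduction}

Simultaneous stabilization asks for one controller that stabilizes every
member of a family of plants $P_\lambda$.  We ask the same question for a
\emph{fleet} $P_\lambda\oplus\dots\oplus P_\lambda$ of $L$ copies with a
common unknown parameter.  The controller is linear and time-invariant, may
have any order, and may couple the copies.  We characterize the compact
families for which some fleet can be stabilized.  The plant dimensions and
the shape of the uncertainty set are arbitrary.

For one copy, exact tests are known only for special families.  Two plants
lead to strong stabilization \cite{VV}.  For three scalar plants the problem
is rationally undecidable \cite{BG}, and the real-axis conditions are not
sufficient \cite{BGMR}.  Scalar segments lead to Nevanlinna--Pick
interpolation \cite{Ghosh}.  Convex rank-one uncertainty gives a convex
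problem \cite{RM}, and scalar problems with simply connected constraint sets
are governed by polynomial hulls \cite{Forstneric,Slodkowski}.

In the multivariable case, one repeated scalar parameter leads to spectral
interpolation \cite{BFT}.  Qiu \cite{Qiu} recently proved that
stabilizability of a nondegenerate square affine segment of coprime factors
is decidable.  Both tests contain a nonconvex search over a similarity.
Singular, rectangular, and multiparameter families are left open in
\cite{Qiu}.

Our question comes from the infeasibility certificate in
\cite[Section~7.3]{Qiu}.  That certificate passes through a normalized trace,
so it stays valid when the plant is repeated any number of times.  It is
natural to ask which obstructions have this property.  We show that there are
exactly two.  One is the infeasibility of a convex problem, and the other is
a characteristic class.  The obstructions special to finite families all
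disappear.

Several tools are classical.  The passage from plurisubharmonic functions to
hypersurfaces follows Duval--Sibony \cite{DS} and Guedj \cite{Guedj}.  We use
the Oka principle of Novodvorskii and Taylor \cite{Nov,Taylor}, the
concentration of Young diagrams in tensor powers \cite{KW}, and the
linearization of formulas by auxiliary variables \cite{Valiant}.  For $m=1$,
the algebraic step corresponds to the known fact that a power of any form is
the determinant of a linear matrix \cite{Childs,HUB}.  Its direct analogue for
the closed-loop determinants of multivariable plants is false, by
Section~\ref{sec:chernexample}.  The main new work is a substitute for it.

There are three contributions.
\begin{enumerate}
\item \emph{Replication removes scheduling.}
Suppose that the family is stabilized by a controller that may depend on the
value $P_\lambda(s)$ through ratios of polynomials in its Pl\"ucker
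coordinates, with denominators that do not vanish on the family.  Then a fixed
controller stabilizes some fleet (Theorem~\ref{thm:remove}).

\item \emph{An exact criterion for every compact family.}
Some fleet is stabilizable if and only if a convex feasibility problem is
solvable and the higher rational Chern classes vanish on a hull of the family
(Theorem~\ref{thm:main}).

\item \emph{The reach of the convex condition.}
The convex condition alone is exact for single-input or single-output plants,
and for rational dependence on at most two parameters
(Corollary~\ref{cor:convex}).  Every finite family has a stabilizable fleet
(Corollary~\ref{cor:finite}).  For an arbitrary compact family, the convex
condition leaves only an arbitrarily small fraction of the unstable poles
(Proposition~\ref{prop:almost}).
\end{enumerate}

The fleet size is existentially quantified throughout.  For a single copy our
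conditions are necessary but not sufficient, so there is no conflict with
\cite{BG}.

\section{Problem formulation and the inherited reduction}

\subsection{The plant class and standing hypotheses}

The coordinate $z=(1-s)/(1+s)$ maps the closed right half-plane onto the
closed disk $\Db$ and sends $s=\infty$ to $z=-1$.  Let $\DD_r$ be the open
disk of radius $r$, and let $\mathcal R$ be the ring of real-rational
functions without poles in $\Db$.  Fix $m,p\geq1$ and put $n=m+p$.

A \emph{compact family} consists of a nonempty compact Hausdorff space
$\Lambda$ and plants $P_\lambda=N_\lambda D_\lambda^{-1}$,
$\lambda\in\Lambda$, such that
\[
M_\lambda=\begin{bmatrix}N_\lambda\\D_\lambda\end{bmatrix}
\in\mathcal R^{n\times m}
\]
is jointly continuous and of rank $m$ on $\mathcal T=\Db\times\Lambda$, and
$\det D_\lambda(-1)\neq0$.  Thus the factors are right coprime and the plants
are proper.  We write $M$ for the function $(z,\lambda)\mapsto M_\lambda(z)$.

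By the coprime-factor criterion \cite{VV}, a proper controller with
left-coprime factorization $D_c^{-1}N_c$ internally stabilizes every
$P_\lambda^{\oplus L}$ if and only if
\begin{equation}
\Delta_\lambda=N_cN_\lambda^{\oplus L}+D_cD_\lambda^{\oplus L}
\label{eq:delta}
\end{equation}
is invertible throughout $\mathcal T$.  The family is
\emph{fleet stabilizable} if such a real-rational controller exists for some
$L\geq1$.

\subsection{Reduction to polynomial equations}

A \emph{block} is a continuous function $G:\mathcal T\to\CC^{a\times b}$ of
rank $b$ at every point.  It is \emph{closable} if $C(z)G$ is invertible on
$\mathcal T$ for some $C\in\CC[z]^{b\times a}$.  It is
\emph{closable in bulk} if $G^{\oplus L}$ is closable for some $L\geq1$.

It helps to regard $\xi\in\CC^b$ as a vector of unknowns and $G\xi$ as its
\emph{signal}.  An \emph{equation} is a homogeneous linear condition on
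signals with coefficients in $\CC[z]$.  A block is closable when there are as
many equations as unknowns whose only solution, at every point of
$\mathcal T$, is zero.

\begin{prop}[Polynomial reduction]\label{prop:reduction}
The family is fleet stabilizable if and only if $M$ is closable in bulk.
\end{prop}

\begin{proof}
Up to a permutation of columns, $[\,N_c\;D_c\,]$ is a matrix $C$ with
$CM^{\oplus L}=\Delta$.  Invertibility on the compact set $\mathcal T$
survives uniform approximation of $C$ by polynomials.

Conversely, let $C'+iC''$ close $M^{\oplus L}$, where $C',C''$ are real
polynomial matrices.  Then
\[
\begin{bmatrix}C'&-C''\\C''&C'\end{bmatrix}M^{\oplus2L}
\quad\text{is similar to}\quad
(C'+iC'')M^{\oplus L}\oplus(C'-iC'')M^{\oplus L}.
\]
The second summand at $z$ is the conjugate of the first at $\bar z$, so both
are invertible.  This gives real $N_c,D_c$.  Adding a small generic multiple
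of the identity to $D_c$ makes $D_c(-1)$ invertible, so the controller is
proper.  Its factors are left coprime because $\Delta_\lambda$ is invertible
over $\mathcal R$.
\end{proof}

\subsection{Two conditions and a running example}

Let $\Gr$ be the Grassmannian of $m$-planes in $\CC^n$, and let $\mathcal S$
be its tautological bundle.  Let $\mathrm{St}\subset\CC^{n\times m}$ be the
set of matrices of rank $m$.  The graphs of the plants form the compact set
\[
X=\{(z,\im M_\lambda(z)):(z,\lambda)\in\mathcal T\}\subset\Db\times\Gr .
\]

\emph{The convex condition.}
A \emph{barrier} is a plurisubharmonic function $u$ on
$\DD_r\times\mathrm{St}$, for some $r>1$, such that
\begin{equation}
u(z,Mg)=u(z,M)+\log\lvert\det g\rvert
\qquad(g\in\mathrm{GL}_m(\CC)),
\label{eq:barrier}
\end{equation}
and $u$ is pluriharmonic near each point $(z,M_\lambda(z))$ with
$(z,\lambda)\in\mathcal T$.  These requirements are affine equations on $u$
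together with positivity of its complex Hessian.  The barriers therefore form
a convex set.

\emph{The topological condition.}
A \emph{form of degree $e$} in an $a\times b$ matrix $G$ is a complex
polynomial $F(z,G)$ with
\[
F(z,Gg)=(\det g)^eF(z,G)\qquad(g\in\CC^{b\times b}).
\]
The maximal minors, or Pl\"ucker coordinates, are forms of degree one.  A
\emph{separator} of a block $G$ is a form of degree $e\geq1$ whose value at
$G$ has no zero on $\mathcal T$.  The \emph{rational hull} of the family is
\[
\widehat X=\{x\in\Db\times\Gr:\ \text{no separator of $M$ vanishes at }x\}.
\]
It contains $X$.  It is compact: if a separator vanishes at $x$, then a small
perturbation of it vanishes at any prescribed point close to $x$.  If there is
no separator, then $\widehat X=\Db\times\Gr$.  We write $c_j|_{\widehat X}$
for the $j$th Chern class of $\mathcal S$ in the \v Cech cohomology group
$\check H^{2j}(\widehat X;\mathbb Q)$.

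As a running example, take the scalar arc
\begin{equation}
N_\lambda=\lambda,\qquad D_\lambda=1-\lambda^2-z/4,\qquad-1\leq\lambda\leq1.
\label{eq:arc}
\end{equation}
For one copy, $\Delta_\lambda(0)$ is real and
$\Delta_{\pm1}(0)=\pm N_c(0)$.  Hence there is no common stabilizer.  On the
other hand, $\lvert1-\lambda^2\pm i\lambda\rvert^2\geq3/4$, so $N^2+D^2$ is a
separator and $\frac12\log\lvert N^2+D^2\rvert$ is a barrier.  This separator
is the closed-loop determinant of two copies under the constant controller
$\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, which therefore
stabilizes them.

\section{From the two conditions to a scheduled controller}

\begin{prop}[Barriers and separators]\label{prop:barrier}
The family has a barrier if and only if $M$ has a separator.
\end{prop}

If $F$ is a separator of degree $e$, then $e^{-1}\log\lvert F\rvert$ is a
barrier.  The converse adapts the method of \cite{DS,Guedj} and is proved in
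Appendix~\ref{app:barrier}.

Suppose that a block $G$ has a separator.  Let
$\mathcal A(G)\subset C(\mathcal T)$ be the algebra of ratios $F'/F$, where
$F$ is a separator of $G$ and $F'$ is a form of the same degree.  It contains
$\CC[z]$.  We call $G$ \emph{schedulable} if it has a separator and $KG$ is
invertible on $\mathcal T$ for some matrix $K$ over $\mathcal A(G)$.  Such a
$K$ is a \emph{schedule}.  It is not an admissible controller, since it
depends on the value of the unknown plant.

We use two standard theorems.
\begin{enumerate}
\item If a complex vector bundle on a finite polyhedron has zero rational
Chern classes, then a direct sum of copies of it is trivial.  Indeed, its
reduced $K$-theory class is torsion by the Chern character isomorphism
\cite{AH}, and stably trivial bundles of large rank are trivial.
\item Let $\mathcal B$ be a commutative unital complex Banach algebra and let
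$\Pi$ be an idempotent matrix over $\mathcal B$.  If the range of its Gelfand
transform is a trivial bundle on the maximal ideal space, then the range of
$\Pi$ is a free $\mathcal B$-module \cite{Nov,Taylor}.
\end{enumerate}

\begin{prop}[Existence of a schedule]\label{prop:schedule}
Suppose that $M$ has a separator and $c_j|_{\widehat X}=0$ for all $j\geq1$.
Then $KM^{\oplus L}$ is invertible on $\mathcal T$ for some $L$ and some
matrix $K$ over $\mathcal A(M)$.
\end{prop}

\begin{proof}
The classes vanish on a compact polyhedral neighborhood of $\widehat X$.  By
the first theorem, some $\mathcal S^{\oplus L}$ is trivial over $\widehat X$.

Let $F$ be a separator of degree $e$, and put
$\Phi=(\partial F/\partial M)^T$.  Differentiating the homogeneity relation at
$g=I$ gives $\Phi M=eF\,I_m$.  The entries of $M\Phi$ are derivatives of
$F(z,hM)$ at $h=I_n$, so they are forms of degree $e$.  Hence
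$\Pi=M\Phi/(eF)$ is an idempotent over $\mathcal A(M)$ with range $\im M$.

Let $\mathcal B$ be the uniform closure of $\mathcal A(M)$, and let $\psi$ be
a character of $\mathcal B$.  Then $z_0=\psi(z)\in\Db$, and $\psi(\Pi)$ is an
idempotent of trace $m$.  Let the columns of $J$ be a basis of its range.  We
claim that $(z_0,\im J)\in\widehat X$.  Let $F'$ be a separator of degree $d$,
and let $\pi$ be a maximal minor with $\pi(J)\neq0$.  Since $\Pi J$ is a right
multiple of $M$,
\[
\pi(\Pi J)^d=F'(z,\Pi J)\,\frac{\pi(M)^d}{F'(z,M)}\qquad\text{on }\mathcal T.
\]
Both factors on the right belong to $\mathcal A(M)$.  Applying $\psi$ and
using $\psi(\Pi J)=J$ gives $F'(z_0,J)\neq0$, which proves the claim.

The range of the Gelfand transform of $\Pi^{\oplus L}$ is therefore the
pullback of $\mathcal S^{\oplus L}$ by a continuous map into $\widehat X$, and
is trivial.  By the second theorem, $\Pi^{\oplus L}=YK$ for matrices over
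$\mathcal B$, where $K$ has $mL$ rows.  Then $YKM^{\oplus L}=M^{\oplus L}$, so
$KM^{\oplus L}$ is invertible.  Approximate $K$ by a matrix over
$\mathcal A(M)$.
\end{proof}

\section{Removal of the schedule by replication}

\begin{thm}[Removal of the schedule]\label{thm:remove}
Every schedulable block is closable in bulk.
\end{thm}

The proof has two stages.  We first close the high tensor powers of the block.
Most of a high tensor power can be closed directly, and that part can also
compute a schedule for the remainder.  Tensor powers are not fleets, so we
then descend to the block itself through a Koszul complex.

\subsection{Representation-theoretic facts}

Let $\Sch_\mu$ be the Schur functor of a partition
$\mu=(\mu_1,\dots,\mu_b)$ of $k$, with zero parts allowed.  Put
$d_\mu=\dim\Sch_\mu(\CC^b)$, and let $n_\mu$ be the number of standard
tableaux of shape $\mu$.  Let $\bar\mu$ be obtained by subtracting $\mu_b$
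from each part, so that $\lvert\bar\mu\rvert=k-b\mu_b$.  For an $a\times b$
matrix $G$ of rank $b$ we need the following facts \cite{FH}.
\begin{enumerate}
\item[(R1)] After constant changes of basis and deletion of zero rows,
$G^{\otimes k}=\bigoplus_\mu\Sch_\mu(G)^{\oplus n_\mu}$.
\item[(R2)] In suitable bases,
$\Sch_\mu(g)=(\det g)^{\mu_b}\Sch_{\bar\mu}(g)$ for $g\in\CC^{b\times b}$.
\item[(R3)] A polynomial matrix function with
$\Theta(z,Gg)=\Theta(z,G)\Sch_\mu(g)$ has the form $C(z)\Sch_\mu(G)$ with $C$
polynomial.  In particular, the forms of a fixed degree that do not involve
$z$ make up an irreducible $\mathrm{GL}_a$-module.
\end{enumerate}
Fact (R1) is Schur--Weyl duality, and (R3) is the Cauchy decomposition applied
to each coefficient of $z$.

A standard tableau is determined by the row that contains each entry, and
$d_\mu\leq(k+1)^{b^2}$.  Hoeffding's inequality for words in $b$ letters
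therefore gives, for $\theta<1/b$,
\begin{equation}
\sum_{\mu:\ \mu_b<\theta k}n_\mu d_\mu
\leq(k+1)^{b^2}\,b^k\,\exp\bigl(-2(1/b-\theta)^2k\bigr).
\label{eq:concentration}
\end{equation}

\begin{lem}[Inheritance]\label{lem:inherit}
Let $G$ have a separator, and let $H=G^{\oplus L}$ or $H=G^{\otimes k}$.  Then
$H$ has a separator and $\mathcal A(G)\subset\mathcal A(H)$.  If $G$ is
schedulable, so is $H$.
\end{lem}

\begin{proof}
The maximal minors of $H$ are forms in $G$ of degree $\tau=L$ or
$\tau=kb^{k-1}$.  Products of $e$ of them span a nonzero
$\mathrm{GL}_a$-invariant space.  By (R3), every form of degree $e\tau$ in $G$
is thus a form of degree $e$ in $H$.  Now write $F'/F=F'F^{\tau-1}/F^\tau$.
For the last assertion use $K^{\oplus L}$ or $K^{\otimes k}$.
\end{proof}

\subsection{Multiplier blocks}

We say that a block $H$ \emph{yields} a block $H'$ if
\[
C(z)Hg=\begin{bmatrix}H'&*\\0&I\end{bmatrix}
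\]
for a polynomial matrix $C$ and a pointwise invertible function $g$.  The
identity block may be absent.  By triangularity, if $H'\oplus J$ is closable
for some block $J$, then so is $H\oplus J$.

For a schedule $K$ of $G$, with entries $f_1,\dots,f_q$, define the
\emph{multiplier block}
\[
E=(1,f_1,\dots,f_q)^T .
\]
It has one unknown $y$, and its signal consists of $y$ and all $f_iy$.  The
equation $y=0$ closes it.

\begin{lem}[Absorption]\label{lem:absorb}
Let $\Psi$ be a homogeneous polynomial functor of degree $d$, and suppose that
$\Psi(G)$ has $c$ columns.  Then $\Psi(G)\oplus E^{\oplus L}$ is closable for
every $L\geq c(d+1)^q$.
\end{lem}

\begin{proof}
The matrix $\Psi(K)\Psi(G)=\Psi(KG)$ is invertible.  Each of the $c$ entries
of $\Psi(K)\Psi(G)\xi$ has the form
$\sum_{\lvert\alpha\rvert\leq d}f^\alpha w_\alpha$, where $w_\alpha$ is a
constant linear function of the signal $\Psi(G)\xi$.

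Fix one entry.  Give each multi-index $\beta\neq0$ a parent, obtained by
lowering one positive coordinate $i(\beta)$ by one.  Take a copy of $E$ with
unknown $y_\alpha$ for each $\alpha$, and impose
\[
y_\alpha=w_\alpha+\sum_{\beta\text{ a child of }\alpha}f_{i(\beta)}y_\beta
\quad(\lvert\alpha\rvert\leq d),\qquad y_0=0.
\]
The first group determines all $y_\alpha$ from $\xi$ and gives
$y_0=\sum_\alpha f^\alpha w_\alpha$.  Doing this for all $c$ entries produces
a square system whose only solution is zero.  At most $c(d+1)^q$ copies of $E$
are used.  Close the others separately.
\end{proof}

\begin{lem}[Realization]\label{lem:realize}
If $H$ is closable and $f_1,\dots,f_q\in\mathcal A(H)$, then some
$H^{\oplus L}$ yields $E$.
\end{lem}

\begin{proof}
Let $C$ close $H$, and let $H$ have $b$ columns.  Replacing $H$ by
$H(CH)^{-1}$ changes neither $\mathcal A(H)$ nor the assertion.  We may thus
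assume $CH=I$, so that the unknowns themselves may occur in equations.  Write
$f_i=F_i(z,H)/F(z,H)$ with a common separator $F$.

Let $x^\alpha$ run through the monomials in the entries of $H$, up to the
total degree of $F$ in those entries.  For each $\alpha$ take $b$ copies of
$H$, with unknown vectors $\xi_{\alpha,1},\dots,\xi_{\alpha,b}$.  Let
$t_\alpha$ be the first coordinate of $\xi_{\alpha,1}$.  Impose the $b^2-1$
equations $\xi_{\alpha,j}=t_\alpha\mathbf e_j$, where $\mathbf e_j$ is the
$j$th unit vector.  For $\alpha\neq0$, choose a factorization
$x^\alpha=H_{ij}x^{\alpha'}$ and impose also
$t_\alpha=(H\xi_{\alpha',j})_i$.

There is one equation fewer than there are unknowns, and the solutions form
the line $t_\alpha=x^\alpha t_0$.  On this line, suitable $\CC[z]$-linear
combinations of the $t_\alpha$ take the values $y=Ft_0$ and $F_it_0=f_iy$.
Since $F\neq0$, the combination $y$ and the residuals of the equations are
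coordinates on the space of unknowns.  In these coordinates the system has the
triangular form required.
\end{proof}

\subsection{High tensor powers}

\begin{lem}[Tensor powers]\label{lem:tensor}
If $G$ is schedulable, then $G^{\otimes k}$ is closable for all large $k$.
\end{lem}

\begin{proof}
Let $G$ have $b$ columns.  Write its schedule as $K=K_0/F$, where $F$ is a
separator of degree $e$ and the entries of $K_0$ are forms of degree $e$.
Then $\det(K_0G)$ is a separator of degree $eb+1$.  Since $e$ and $eb+1$ are
coprime, products give separators of every degree at least some $e_0$.

Call $\mu$ \emph{good} if $\mu_b\geq e\lvert\bar\mu\rvert+e+e_0$.  For good
$\mu$, choose a separator $F_1$ of degree $\mu_b-e\lvert\bar\mu\rvert-e$, and
put
\[
\Theta=F_1\,\Sch_{\bar\mu}(K_0G).
\]
This matrix is invertible on $\mathcal T$.  Let $\varphi$ be a form of degree
$e$.  Replacing $G$ by $Gg$ multiplies $\varphi\Theta$ on the right by
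$(\det g)^{\mu_b}\Sch_{\bar\mu}(g)=\Sch_\mu(g)$.  By (R3),
$\varphi\Theta=C_\varphi(z)\Sch_\mu(G)$.  Take
$\varphi=F,Ff_1,\dots,Ff_q$ and stack the results.  The stacked matrix is
$(E\otimes I)F\Theta$.  Hence $\Sch_\mu(G)$ yields $E^{\oplus d_\mu}$.

If $\mu$ is not good, then $\mu_b<(ek+e+e_0)/(eb+1)$.  Since
$e/(eb+1)<1/b$, estimate \eqref{eq:concentration} shows that these summands of
(R1) have at most $b^k\kappa^k$ columns in total, for some $\kappa<1$ and all
large $k$.  The good summands then yield at least $b^k(1-\kappa^k)$ copies of
$E$.  Lemma~\ref{lem:absorb} needs at most $(k+1)^qb^k\kappa^k$ copies to
close all the other summands.  For large $k$ there are enough.
\end{proof}

\subsection{Koszul descent}

For a vector space $W$, let $Z_j(W)$ be the kernel of the multiplication
$W\otimes\ext^jW\to\ext^{j+1}W$.  This is a polynomial functor of degree
$j+1$, and $Z_0=0$.  For $b=1$, the next construction is the usual Clifford
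linearization of a quadratic form.

\begin{lem}[Koszul step]\label{lem:koszul}
Let $G$ be an $a\times b$ block.  If
$\bigoplus_{j=1}^bZ_j(G)^{\oplus b^{b-j}}$ is closable in bulk, then so is
$G$.
\end{lem}

\begin{proof}
The displayed block has
\[
\sum_{j=0}^b\Bigl(b\binom bj-\binom b{j+1}\Bigr)b^{b-j}=b^{b+1}
\]
columns.  Suppose that $L$ copies of it are closable.  Put $V=\CC^a$,
$c=a-b$, and $S=\im G$.  There are maps
\[
C_j(z):V\otimes\ext^jV\otimes\CC^{Lb^{b-j}}\longrightarrow\CC^{Lb^{b+1}},
\qquad1\leq j\leq b,
\]
polynomial in $z$, whose sum restricts at every point of $\mathcal T$ to an
isomorphism
\begin{equation}
\bigoplus_{j=1}^bZ_j(S)\otimes\CC^{Lb^{b-j}}\longrightarrow\CC^{Lb^{b+1}}.
\label{eq:hookiso}
\end{equation}

Let $U_i=\CC^{Lb^{a-i}}$ for $-1\leq i\leq a$, and set
\[
W=\bigoplus_{i=0}^a\ext^iV\otimes U_i,\qquad
Y=\bigoplus_{i=0}^a\ext^iV\otimes U_{i-1}.
\]
Then $\dim Y=b\dim W$.  We define two maps $d,h:V\otimes W\to Y$.  The first
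is
\[
d(v\otimes\omega\otimes u)=(v\wedge\omega)\otimes u .
\]
For the second, fix for $1\leq j\leq b$ and $0\leq l\leq c$ identifications
\[
U_{j+l}=\CC^{Lb^{b-j}}\otimes\CC^{b^{c-l}},\qquad
U_{l-1}=\CC^{Lb^{b+1}}\otimes\CC^{b^{c-l}}.
\]
Let
$h_{j,l}:V\otimes\ext^{j+l}V\otimes U_{j+l}\to\ext^lV\otimes U_{l-1}$ be the
comultiplication $\ext^{j+l}V\to\ext^jV\otimes\ext^lV$ followed by
$C_j\otimes\mathrm{id}$.  Put $h=\sum_{j,l}h_{j,l}$.  Both $d$ and $h$ are
polynomial in $z$ and independent of $\lambda$.

Restrict them to $S\otimes W$.  With $Q=S^\perp$ we have
$\ext^iV=\bigoplus_{j+l=i}\ext^jS\otimes\ext^lQ$.  Hence the restriction of
$d$ has constant rank, and
\[
\ker d=\bigoplus_{l=0}^c\bigoplus_{j=1}^bZ_j(S)\otimes\ext^lQ\otimes U_{j+l},
\qquad
\operatorname{coker}d=\bigoplus_{l=0}^c\ext^lQ\otimes U_{l-1}.
\]

Consider the map $\bar h:\ker d\to\operatorname{coker}d$ induced by $h$.  Take
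$\sigma\in\ext^{j'}S$ and $\omega\in\ext^{l'}Q$.  A term of the
comultiplication of $\sigma\wedge\omega$ dies in the cokernel if its second
factor contains a vector of $S$.  So only terms with $l\leq l'$ survive, and
for $l=l'$ the only survivor is $\sigma\otimes\omega$.  Thus $\bar h$ is block
triangular in $l$.  Its $l$th diagonal block is the isomorphism
\eqref{eq:hookiso} tensored with the identity of
$\ext^lQ\otimes\CC^{b^{c-l}}$.  Hence $\bar h$ is invertible.

Splitting off the kernel and cokernel orthogonally gives
\[
d+\varepsilon h=
\begin{bmatrix}I&0\\0&\varepsilon I\end{bmatrix}
\begin{bmatrix}d_0+\varepsilon h_{11}&\varepsilon h_{12}\\h_{21}&\bar h\end{bmatrix},
\]
with $d_0$ invertible.  The second factor is invertible at $\varepsilon=0$.
By compactness it is invertible on all of $\mathcal T$ for small
$\varepsilon>0$.  Thus $d+\varepsilon h$ closes $G^{\oplus\dim W}$.
\end{proof}

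\begin{lem}[Descent]\label{lem:descent}
If $G$ is schedulable and $G^{\otimes j}$ is closable in bulk for every
$j\geq2$, then $G$ is closable in bulk.
\end{lem}

\begin{proof}
Let $G$ have $b$ columns, and let $E$ be the multiplier block of its schedule.
By Lemmas~\ref{lem:inherit} and~\ref{lem:realize}, some number $L_0$ of copies
of $G^{\otimes2}$ yields $E$.  We apply Lemma~\ref{lem:koszul} to
$G\otimes I_r$, which has $B=br$ columns, for a large $r\geq2$.

Call the basis vectors of $\CC^r$ colors, and decompose the functor
$S\mapsto Z_j(S\otimes\CC^r)$ according to the multiset of colors.  Fix $j+1$
distinct colors.  They contribute $j+1$ copies of $S^{\otimes(j+1)}$ to
$(S\otimes\CC^r)\otimes\ext^j(S\otimes\CC^r)$.  Each maps by plus or minus the
identity onto the single copy in $\ext^{j+1}(S\otimes\CC^r)$.  Therefore
\[
Z_j(G\otimes I_r)\cong
\bigl(G^{\otimes(j+1)}\bigr)^{\oplus j\binom r{j+1}}\oplus\Psi_j(G),
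\]
where the functor $\Psi_j$ has degree $j+1$ and collects the terms with a
repeated color.

At most $B^{j+1}\binom{j+1}2/r$ ordered $(j+1)$-tuples of basis vectors of
$\CC^B$ repeat a color.  Each basis vector of $\CC^B\otimes\ext^j\CC^B$
corresponds to $j!$ tuples.  So $\Psi_j(G)$ has at most
$B^{j+1}\binom{j+1}2/(r\,j!)$ columns.

In Lemma~\ref{lem:koszul} the $j$th summand occurs $B^{B-j}$ times.  By
Lemma~\ref{lem:absorb}, all occurrences of the blocks $\Psi_j(G)$ can be
closed with at most $\gamma B^{B+1}/r$ copies of $E$, where
\[
\gamma=\sum_{j\geq1}\binom{j+1}2\frac{(j+2)^q}{j!}<\infty
\]
does not depend on $r$.  The summands with $j=1$ contain
\[
\binom r2B^{B-1}\geq\frac{B^{B+1}}{4b^2}
\]
copies of $G^{\otimes2}$.  Fix $r\geq4b^2\gamma L_0$.  Repeat the whole sum
$L$ times, where $L$ is divisible by $L_0$ and
$(G^{\otimes j})^{\oplus L}$ is closable for $3\leq j\leq B+1$.  The copies of
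$G^{\otimes2}$ now yield enough copies of $E$ to close all the $\Psi_j(G)$.
The higher tensor powers are closed separately.  Lemma~\ref{lem:koszul} shows
that $G\otimes I_r$, and hence $G$, is closable in bulk.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:remove}]
Suppose that $G$ is not closable in bulk.  By Lemma~\ref{lem:tensor}, there is
a largest $k\geq1$ for which $G^{\otimes k}$ is not closable in bulk.  This
block is schedulable by Lemma~\ref{lem:inherit}, and all its higher tensor
powers are closable in bulk.  That contradicts Lemma~\ref{lem:descent}.
\end{proof}

\section{The exact criterion and its convex cases}

\begin{thm}[Fleet criterion]\label{thm:main}
For every compact family of proper real-rational $p\times m$ plants, the
following are equivalent.
\begin{enumerate}
\item[(a)] The family is fleet stabilizable.
\item[(b)] The family has a barrier, and $c_j|_{\widehat X}=0$ for
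$2\leq j\leq m$.
\item[(c)] $c_j|_{\widehat X}=0$ for $1\leq j\leq m$.
\item[(d)] $M^{\oplus L}$ is schedulable for some $L$.
\end{enumerate}
\end{thm}

\begin{proof}
A separator of degree $e$ trivializes $(\det\mathcal S)^{\otimes e}$ over
$\widehat X$, so it forces $c_1|_{\widehat X}=0$.  If there is no separator,
then $\widehat X=\Db\times\Gr$ and $c_1|_{\widehat X}\neq0$.  With
Proposition~\ref{prop:barrier}, this shows that (b) and (c) are equivalent.

Assume (a).  By Proposition~\ref{prop:reduction}, some $C$ closes
$M^{\oplus L}$.  Then $\det(C(z)M^{\oplus L})$ is a separator, so $C$
trivializes $\mathcal S^{\oplus L}$ over $\widehat X$.  The total Chern class
therefore satisfies $c(\mathcal S)^L=1$ there.  Over $\mathbb Q$ this implies
$c(\mathcal S)=1$, which is (c).

Proposition~\ref{prop:schedule} and Lemma~\ref{lem:inherit} show that (c)
implies (d).  Theorem~\ref{thm:remove} and Proposition~\ref{prop:reduction}
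show that (d) implies (a).
\end{proof}

\begin{cor}[Convex criterion]\label{cor:convex}
Assume one of the following.
\begin{enumerate}
\item[(i)] $\min(m,p)=1$.
\item[(ii)] $X$ lies in an algebraic subset of $\CC\times\Gr$ of dimension at
most three.
\end{enumerate}
Then the family is fleet stabilizable if and only if it has a barrier.
\end{cor}

Hypothesis (ii) holds when $\Lambda\subset\mathbb R^2$ and $M$ is rational in
$(z,\lambda)$ with denominators that do not vanish on $\mathcal T$.  In
particular, it holds for every affine segment or triangle of coprime factors,
whether square or rectangular, singular or not.

\begin{proof}
Necessity is part of Theorem~\ref{thm:main}.  For sufficiency, let $F$ be a
separator of degree $e$.  In case (i), $\Gr$ is a projective space.  Each
$c_j$ is then a multiple of $c_1^j$ and vanishes on $\widehat X$.

In case (ii), call the algebraic set $\Sigma$.  If $x\notin\Sigma$, choose a
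form $F'$ of degree $d\geq1$ that vanishes on $\Sigma$ but not at $x$.  For a
suitable constant $t$, the form $F^d-tF'^e$ is a separator that vanishes at
$x$.  Hence $\widehat X\subset\Sigma\setminus\{F=0\}$.  The latter set is an
affine variety of dimension at most three.  It has the homotopy type of a CW
complex of dimension at most three \cite{Hamm}, so $c_j$ vanishes on it for
$j\geq2$.
\end{proof}

\begin{cor}[Finite families]\label{cor:finite}
Every finite family of proper real-rational $p\times m$ plants is fleet
stabilizable.
\end{cor}

\begin{proof}
The set $X$ lies in an algebraic curve, so it suffices to find a separator.
We may assume that there are $r\geq2$ distinct plants.  Let $v_i(z)$ be the
vector of maximal minors of $M_i(z)$.  These vectors have no zeros in $\Db$,
and no two are proportional over $\CC(z)$.  Multiplying $r-1$ linear forms
gives a form $F_i$ of degree $r-1$ that vanishes on $v_j$ for $j\neq i$, and
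whose value $\delta_i(z)$ on $v_i$ is not identically zero.

Choose a constant linear form $\ell$ such that, for each $i$, $\ell(v_i)$ is
nonzero at the zeros of $\delta_i$ in $\Db$.  By Hermite interpolation there
are polynomials $h_i$ for which
$g_i=(\exp h_i-\ell(v_i)^{r-1})/\delta_i$ is holomorphic near $\Db$.  Then
$\ell^{r-1}+\sum_ig_iF_i$ takes the value $\exp h_i\neq0$ on $v_i$.
Approximating the $g_i$ by polynomials gives a separator.
\end{proof}

Even when the higher Chern classes do not vanish, they affect only a small
share of the closed-loop poles.

\begin{prop}[Almost complete stabilization]\label{prop:almost}
Suppose that a compact family has a barrier, and let $\varepsilon>0$.  There
are integers $L\geq1$ and $0\leq t\leq\varepsilon L$, and a proper
real-rational controller for $L$ copies, such that for every $\lambda$ the
determinant of \eqref{eq:delta} equals $(\det D_\lambda)^t$ times a unit of
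$\mathcal R$.
\end{prop}

Thus the unstable closed-loop poles, with multiplicity, are those of $t$
uncontrolled copies.  The proof is in Appendix~\ref{app:almost}.

\section{Exact examples and separation results}

\subsection{A finite family that needs a large fleet}

The gain in the running example \eqref{eq:arc} comes from a real sign
obstruction.  The effect of replication goes further.  Fix $L$, let
$0<\varepsilon<1$, and consider the first-order plants
\[
P_j=\frac{jz}{z-\varepsilon},\qquad j=1,\dots,2L+1.
\]
Suppose that a fleet of size $L'\leq L$ has a common stabilizer, even one with
complex coefficients.  The polynomial
\[
\chi(z,x)=\det\bigl(xzN_c(z)+(z-\varepsilon)D_c(z)\bigr)
\]
has degree at most $L$ in $x$ and is nonzero at $x=1,\dots,2L+1$.  Hence
$z\mapsto[\chi(z,\cdot)]$ maps the disk into the complement of $2L+1$
hyperplanes in general position in $\mathbb P^L$.  It sends $0$ to $[1]$ and
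$\varepsilon$ to $[x^{L'}]$.  This complement is Kobayashi hyperbolic
\cite{Green}, so $\varepsilon$ is bounded below by a positive constant that
depends only on $L$.  For smaller $\varepsilon$, no fleet of size at most $L$
is stabilizable.  By Corollary~\ref{cor:finite}, a larger one is.

\subsection{A segment without a barrier}

Take the $2\times2$ segment of \cite[Section~7.3]{Qiu}.  It has
$(N_0,D_0)=(0,I)$ and
\[
N_1(0)=N_1(1/2)=0,\qquad D_1(0)=81I,\qquad D_1(1/2)=I/81.
\]
The argument given there applies to every fleet.  A common stabilizer of $L$
copies would give a matrix $A=\Delta_0^{-1}\Delta_1$ with spectrum off
$(-\infty,0]$, with $A(0)=81I$ and $A(1/2)=I/81$.  Then
$\operatorname{Re}\operatorname{tr}A^{1/2}/(2L)$ would be a positive harmonic
function with values $9$ at $0$ and $1/9$ at $1/2$.  This violates Harnack's
inequality.  By Corollary~\ref{cor:convex}, the segment has no barrier.

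\subsection{A barrier without a stabilizable fleet}
\label{sec:chernexample}

Let $m=p=2$, and let $\Gr_{\mathbb R}\subset\Gr$ be the set of real planes.
The sum $F$ of the squares of the Pl\"ucker coordinates has no zero on
$\Gr_{\mathbb R}$.  Choose $0<\varepsilon<1$ so that $F$ has no zero on
$(I+Y)\Gr_{\mathbb R}$ for any complex $Y$ with
$\lVert Y\rVert\leq\varepsilon$.

Cover $\Gr_{\mathbb R}$ by finitely many compact sets $B_i$ that carry
continuous real frames $M_i(S)$.  If the sets are small enough, there are real
matrices $Y_i$, with $\lVert Y_i\rVert\leq\varepsilon$, such that the lower
$2\times2$ block of $(I-Y_i)M_i(S)$ is invertible for all $S\in B_i$.  On the
disjoint union $\Lambda$ of the $B_i$, put
\[
M_{(i,S)}(z)=(I+zY_i)M_i(S).
\]
This is a compact family of proper real-rational plants, and $F$ is a
separator.

However, $X$ contains $\{0\}\times\Gr_{\mathbb R}$.  There $-c_2(\mathcal S)$
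is the first Pontryagin class of the real tautological bundle.  On the
oriented double cover $S^2\times S^2$, this class is the square of the Euler
class \cite{MS}.  The Euler class is the sum of generators of the two factors,
so its square is nonzero.  By Theorem~\ref{thm:main}, no fleet is
stabilizable.  In particular, no power of $F$ has the form
$\det(CM^{\oplus L})$.

\section{Scope and conclusion}

For every compact family of plants, stabilizability of some fleet is
equivalent to one convex condition together with the vanishing of finitely
many Chern classes.  For single-input or single-output families, and for
rational families with at most two parameters, the convex condition is the
whole answer.  The mechanism is that coupled copies of an unknown plant can
compute the schedule that they need.

Three limits should be kept in mind.  The copies must share the same
parameter.  The barrier problem is infinite-dimensional, and we give no
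decision procedure for it.  The construction uses very large fleets, and we
give no bound on their size or on the order of the controller.

We do not know whether the Chern condition is automatic for affine polytopes
of coprime factors with three or more parameters.  Useful bounds on the fleet
size in terms of a stability margin are also open.

\appendix

\section{Proof of Proposition~\ref{prop:barrier}}
\label{app:barrier}

Let $u$ be a barrier on $\DD_r\times\mathrm{St}$, and fix $1<\rho<r$.  By
\eqref{eq:barrier}, the support of $dd^cu$ descends to a closed set
$\Sigma\subset\DD_r\times\Gr$ disjoint from $X$.  We identify local sections
of the Pl\"ucker bundle $\mathcal O(k)$ with functions that satisfy
$s(z,Mg)=(\det g)^ks(z,M)$.

\emph{A smooth weight.}
Let $\mathbb B$ be the open Euclidean ball of radius $\delta<\min(1,r-\rho)$
about zero in $\CC\times\CC^{n\times n}$.  Let $\nu$ be a probability measure
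with a smooth radial density that is positive exactly on $\mathbb B$.  For
$\lvert z\rvert<r-\delta$, put
\[
v(z,M)=\int u\bigl(z+\zeta,(I+Y)M\bigr)\,d\nu(\zeta,Y).
\]
The map $(\zeta,Y)\mapsto(z+\zeta,(I+Y)M)$ is a submersion.  Hence $v$ is
smooth.  It is plurisubharmonic and satisfies \eqref{eq:barrier}.

The sub-mean inequality gives $v\geq u$.  Equality holds at a point $x$
exactly when the integrand is harmonic on $\mathbb B$.  A harmonic
plurisubharmonic function is pluriharmonic, so this happens exactly when the
set $\mathbb B\cdot x$ of translates of $x$ misses $\Sigma$.  Let $Z$ be the
set of such $x$ in $\overline{\DD}_\rho\times\Gr$.  For each $y$ the set
$\{x:y\in\mathbb B\cdot x\}$ is open, so $Z$ is compact.  It is disjoint from
$\Sigma$.  We take $\delta$ so small that $Z$ contains a neighborhood of $X$.

\emph{Almost holomorphic sections.}
Cover $Z$ by finitely many open sets $O_\alpha$, disjoint from $\Sigma$, that
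carry holomorphic sections $\sigma_\alpha$ of $\mathcal O(1)$ with
$\log\lvert\sigma_\alpha\rvert=u$.  Choose smooth $\chi_\alpha\geq0$ with
compact support in $O_\alpha$ and with $\sum_\alpha\chi_\alpha=1$ on an open
neighborhood $O$ of $Z$.

The ratios $\sigma_\alpha/\sigma_\beta$ are holomorphic of modulus one, hence
locally constant.  They take finitely many values on the compact sets
$\operatorname{supp}\chi_\alpha\cap\operatorname{supp}\chi_\beta$.  By
Dirichlet's theorem, the $k$th powers of all these values tend to $1$ along
some sequence $k\to\infty$.  Along this sequence put
$s_k=\sum_\alpha\chi_\alpha\sigma_\alpha^k$.  Uniformly on $O$,
\[
\lvert s_k\rvert\exp(-ku)\to1,\qquad
\lvert\bar\partial s_k\rvert\exp(-ku)\to0.
\]
On the part of the supports that lies in
$(\overline{\DD}_\rho\times\Gr)\setminus O$, the quantity
$\lvert\bar\partial s_k\rvert\exp(-ku)$ is bounded and $v-u$ has a positive
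minimum.  Hence $\lvert\bar\partial s_k\rvert\exp(-kv)\to0$ uniformly on
$\Omega=\DD_\rho\times\Gr$.

\emph{Correction.}
We use the following form of H\"ormander's theorem
\cite[Chapter~VIII, \S6]{Demailly}.  Let $(\Omega,\omega)$ be a weakly
pseudoconvex K\"ahler manifold, and let $\mathcal L$ be a Hermitian line
bundle with curvature at least $\omega$.  Then every square-integrable
$\bar\partial$-closed $\mathcal L$-valued form $f$ of type $(\dim\Omega,1)$
equals $\bar\partial t$ for some $t$ with
$\lVert t\rVert_2\leq\lVert f\rVert_2$.

The anticanonical bundle of $\Gr$ is positive.  Adding the weight
$\lvert z\rvert^2$ gives a fixed metric on $K_\Omega^{-1}$ whose curvature is
a K\"ahler form $\omega$.  Apply the theorem to
$\mathcal L=\mathcal O(k)\otimes K_\Omega^{-1}$, with the semipositive weight
$kv$ on the first factor.  We obtain sections $t_k$ of $\mathcal O(k)$ with
\[
\bar\partial t_k=\bar\partial s_k,\qquad
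\int_\Omega\lvert t_k\rvert^2\exp(-2kv)\to0.
\]

Near $X$ we have $v=u$.  So on finitely many fixed coordinate balls covering
$X$, the functions $t_k/\sigma_\alpha^k$ tend to zero in $L^2$, and their
$\bar\partial$-derivatives tend to zero uniformly.  The interior estimate
$\lvert t(x)\rvert\leq
C(\lVert t\rVert_2+\lVert\bar\partial t\rVert_\infty)$ of \cite{HW} gives
$\lvert t_k\rvert\exp(-ku)\to0$ uniformly on $X$.

For large $k$, the section $s_k-t_k$ is therefore holomorphic and has no zero
on $X$.  The holomorphic sections of $\mathcal O(k)$ on $\Gr$ are the forms of
degree $k$ that do not involve $z$.  Thus $s_k-t_k$ is a finite combination of
such forms with coefficients holomorphic on $\DD_\rho$.  Truncating their
Taylor series at a high order gives a separator. \qed

\section{Proof of Proposition~\ref{prop:almost}}
\label{app:almost}

Here $M=\left[\begin{smallmatrix}N\\D\end{smallmatrix}\right]$ is a matrix of
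indeterminates.  Take a separator and multiply it by its coefficientwise
conjugate.  This gives a real separator $F$, of degree $e$ say.  After adding
a small multiple of $(\det D)^e$, we may assume that $F\neq0$ at $z=-1$,
$N=0$, $D=I$.  All constructions below are over $\mathbb R$, and nonzero
constant factors in determinants are omitted.

\emph{A determinant on a tensor power.}
For a partition $\mu$ of $k$ with at most $m$ parts, write $\mu_m=ej+i$ with
$0\leq i<e$.  By (R2) and (R3),
$F^j(\det D)^i\,\Sch_{\bar\mu}(D)=C_\mu(z)\Sch_\mu(M)$.  Summing by (R1) gives
a polynomial matrix $C'$ with
\[
\det(C'M^{\otimes k})=F^\alpha(\det D)^\beta,\qquad
\beta\leq\sum_\mu n_\mu d_\mu\bigl(e+\lvert\bar\mu\rvert/m\bigr).
\]
By \eqref{eq:concentration}, $\beta=o(km^k)$.  Fix $k\geq2$ so that
$\beta<\varepsilon\tau$, where $\tau=km^{k-1}$.

\emph{An iteration on fleets.}
Let $A=C(z)(M\otimes I_L)$ be square with $\det A\not\equiv0$, regarded as an
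operator on $\CC^m\otimes\CC^L$.  For $1\leq l\leq k$, take unknowns
\[
\xi_l\in(\CC^n)^{\otimes(l-1)}\otimes(\CC^m)^{\otimes(k-l+1)}\otimes\CC^L .
\]
Let $M^{(l)}$ act on the $l$th factor, and let $A^{(l)}$ act on the $l$th
factor together with $\CC^L$.  The vectors $M^{(l)}\xi_l$ are the signals of a
fleet of size $TL$, where $T=\sum_{l=1}^kn^{l-1}m^{k-l}>\tau$.  The equations
\[
A^{(l+1)}\xi_{l+1}=M^{(l)}\xi_l\quad(1\leq l<k),\qquad
(C'\otimes I_L)M^{(k)}\xi_k=0
\]
are linear in these signals and form a square system.  Call its matrix $A_+$.

Eliminate $\xi_2,\dots,\xi_k$.  The pivots contribute $(\det A)^{T-m^{k-1}}$.
Operators on different factors commute, so the Schur complement is
\[
(C'M^{\otimes k}\otimes I_L)\,(A^{(k)})^{-1}\cdots(A^{(2)})^{-1}
\quad\text{on }(\CC^m)^{\otimes k}\otimes\CC^L .
\]
Each inverse has determinant $(\det A)^{-m^{k-1}}$.  Hence
\[
\det A_+=\bigl(F^\alpha(\det D)^\beta\bigr)^L(\det A)^{T-\tau}.
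\]

Start from $A=D$ and $L=1$, and iterate.  At every stage the determinant is a
power of $F$ times some $(\det D)^t$.  The ratio $x=t/L$ evolves by
$x\mapsto(\beta+(T-\tau)x)/T$, so it tends to $\beta/\tau<\varepsilon$.  Stop
when $t\leq\varepsilon L$.

Evaluating the determinant at $z=-1$, $N=0$, $D=I$ gives
$\det D_c(-1)\neq0$, so the controller is proper.  For each $z\in\Db$ the
determinant is a nonzero polynomial in $M$, so $[\,N_c\;D_c\,]$ has full row
rank and the factors are left coprime.  Finally, $F(z,M_\lambda(z))$ is a unit
of $\mathcal R$ for every $\lambda$. \qed

\end{document}
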